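# The Worst-Case Path Length of SMO over Positive Semidefinite Kernels Is $2^{\Theta(l)}C$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin [16] proved that every limit point of the SMO algorithm with the maximal violating pair is optimal, for any positive semidefinite kernel. In the same setting we show that the total distance travelled by the iterates is at most $256\,l^{5/2}3^lC$, where $l$ is the number of examples and $C$ is the upper bound on the variables. Thus the whole sequence converges, with a length bound that does not involve the kernel matrix. Exponential growth is unavoidable: on suitable data with a linear kernel, the algorithm started at zero, with ties broken by the smallest index, travels a distance $2^{\Omega(l)}C$.

## I. Introduction

Training a support vector machine (SVM) on examples $x_1,\dots,x_l$ with labels $y_t\in\{1,-1\}$ amounts to solving

$$
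\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{subject to}\quad 0\le\alpha_t\le C\ \ (t=1,\dots,l),\quad y^T\alpha=0. \tag{1}
$$

Here $0<C<\infty$, $e=(1,\dots,1)^T$, and $Q_{st}=y_sy_tK(x_s,x_t)$. Throughout, the kernel $K$ is positive semidefinite.

Sequential Minimal Optimization (SMO) [19] changes two variables per iteration. We study the version of Keerthi et al. [11]. Put $F_t=-y_t\nabla f(\alpha)_t$. Let $I_{\rm up}$ and $I_{\rm low}$ be the sets of indices for which the bounds allow $y_t\alpha_t$ to increase and to decrease, respectively. A feasible $\alpha$ is optimal exactly when its violation

$$
v(\alpha)=\max\Big\{0,\ \max_{t\in I_{\rm up}}F_t-\min_{t\in I_{\rm low}}F_t\Big\} \tag{2}
$$

is zero. Otherwise the algorithm takes indices $i,j$ attaining the inner maximum and minimum, and minimizes $f$ over $\alpha_i,\alpha_j$. A *run* is the resulting sequence $\{\alpha^k\}$, computed exactly from a feasible point and stopped only if $v=0$. Its *length* is $\sum_k\|\alpha^{k+1}-\alpha^k\|_1$.

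Keerthi and Gilbert [10] showed that $v$ falls below any positive tolerance. Lin [14] proved that all limit points are optimal if the $2\times2$ principal submatrices of $Q$ are positive definite, and removed this condition in [16]. The key estimate of [16] is $f(\alpha^k)-f(\alpha^{k+1})\ge\frac\sigma2\|\alpha^{k+1}-\alpha^k\|_2^2$. It bounds only the sum of the squared steps, and $\sigma$ tends to zero as two distinct examples approach each other.

Linear convergence is known for positive definite kernels under a nondegeneracy condition [15], [5]. There are also linear rates for random pairs [21], for other greedy rules [20], and for cyclic updates without the equality constraint [8]. These rates depend on the data, and so do the length bounds derived from them. The same is true of bounds obtained from the Łojasiewicz inequality, as in [1].

Length bounds that are uniform in the objective are known for Euclidean gradient methods. For smooth convex functions on $\mathbb R^d$, the length is at most $2^{O(d\log d)}$ times the initial distance to the optimal set [17], [9]. For unconstrained convex quadratics the worst ratio is $\Theta(\sqrt d)$ [9]. SMO, however, follows steepest directions of the $1$-norm, and the self-contraction behind the general bound can fail in non-Euclidean norms [18]. Closest to our upper bound is the talweg method, which bounds continuous gradient trajectories through the smallest slope on each level set [6], [4]. We adapt that idea. Exponential behavior is known for the path of SVM solutions as the regularization parameter varies [7], but that is a different path from the one studied here.

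Let $L(l)$ be the supremum of length$/C$ over all runs on all problems (1) with $l$ examples. We prove that, for an absolute constant $c>0$ and all large $l$,

$$
2^{cl}\le L(l)\le 256\,l^{5/2}3^l. \tag{3}
$$

The upper bound holds for every $l$. We also show that the remaining length of a run is at most a function of $l$ times the current distance to the optimal set.

## II. Main Results

We begin with two inequalities. Let $\alpha,\beta$ be feasible. The numbers $y_t(\beta_t-\alpha_t)$ sum to zero, are positive only on $I_{\rm up}$, and are negative only on $I_{\rm low}$. Hence convexity gives

$$
f(\beta)\ge f(\alpha)-\tfrac12v(\alpha)\|\beta-\alpha\|_1. \tag{4}
$$

Moving along the selected pair shows that $v(\alpha)$ is the smallest nonnegative number for which (4) holds for all feasible $\beta$.

Next write $v_k=v(\alpha^k)$. Adding $y_it$ to $\alpha_i^k$ and $-y_jt$ to $\alpha_j^k$ changes $f$ by $-v_kt+\eta_kt^2/2$, where $\eta_k=Q_{ii}+Q_{jj}-2y_iy_jQ_{ij}\ge0$. The step $t_k$ satisfies $\eta_kt_k\le v_k$, with equality unless one of the two variables reaches a bound. Therefore

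$$
f(\alpha^k)-f(\alpha^{k+1})\ge\tfrac12v_kt_k=\tfrac14v_k\|\alpha^{k+1}-\alpha^k\|_1. \tag{5}
$$

### A. The upper bound

Put $\mu(x)=\min(x,1/x)$. The first lemma improves (4) except when the violation is close to one of at most $l3^l$ scales.

**Lemma II.1** *Fix a feasible $\bar\alpha$. There is a list of at most $l3^l$ pairs $(a,\gamma)\ne(0,0)$ of nonnegative numbers with the following property. If $\alpha$ is feasible, $v=v(\alpha)>0$, $\rho>0$ and $\|\alpha-\bar\alpha\|_1\le\rho$, then*

$$
f(\alpha)-f(\bar\alpha)\le8\sqrt l\,v\rho\sum_{(a,\gamma)}\mu\Big(\frac{\sqrt l\,v/2}{a+2\gamma\rho}\Big). \tag{6}
$$

*Proof:* Consider the nonempty affine spaces defined by $y^T\beta=0$ and by fixing some coordinates at $0$ or $C$. There are at most $3^l$ of them. On each, take the orthogonal projection of $\bar\alpha$ as origin, and choose orthonormal coordinates in which

$$
f=\text{const}+\sum_j(a_j\xi_j+\tfrac12\gamma_j\xi_j^2),\qquad a_j,\gamma_j\ge0 .
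$$

The list consists of all nonzero pairs $(a_j,\gamma_j)$, with repetitions.

We may assume $f(\alpha)>f(\bar\alpha)$. Let $\varphi(r)$ be the minimum of $f$ over feasible points within $1$-norm distance $r$ of $\alpha$. This function is convex and nonincreasing, so (4) gives $\varphi(r+t)\ge\varphi(r)-vt/2$ for $r,t\ge0$. If $\beta$ attains $\varphi(r)$, then every feasible $\beta'$ satisfies

$$
f(\beta')\ge\varphi(r+\|\beta'-\beta\|_1)\ge f(\beta)-\tfrac12v\|\beta'-\beta\|_1 .
$$

Thus $v(\beta)\le v$. As $\varphi$ is continuous and $\varphi(\rho)\le f(\bar\alpha)$, every value in $(f(\bar\alpha),f(\alpha))$ is attained at a feasible $\beta$ with $0<v(\beta)\le v$ and $\|\beta-\bar\alpha\|_1\le2\rho$. We bound the measure of the set of these values.

At such a $\beta$, the inner minimum and maximum in (2) enclose an interval of length at most $v$. Every index whose $F_t$ is outside this interval is at a bound. Fixing those coordinates gives one of our affine spaces. For a direction $u$ in this space, $y^Tu=0$ implies $|\nabla f(\beta)^Tu|\le v\|u\|_1/2$. So, with $s=\sqrt l\,v/2$, each coordinate of $\beta$ lies in the corresponding interval

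$$
I=\{\xi:\ |\xi|\le2\rho,\ |a+\gamma\xi|\le s\}.
$$

For a nonzero pair put $G=a+2\gamma\rho$ and $x=s/G$. On $I$, the term $a\xi+\gamma\xi^2/2$ varies by at most $|I|\min(s,G)$. We claim that this is at most $16\rho s\mu(x)$. For $x\ge1/2$ it follows from $|I|\le4\rho$. If $x<1/2$ and $I$ is nonempty, then $a-2\gamma\rho\le s<G/2$. Hence $4\gamma\rho>G/2$ and $|I|\le2s/\gamma\le16\rho x$, which proves the claim. Summing over coordinates and affine spaces gives (6). ■

**Theorem II.2** *Let $Q$ be positive semidefinite and put $\Gamma_l=256\,l^{3/2}3^l$. Every run, with any tie-breaking, has length at most $l\Gamma_lC$ and converges to an optimum of (1), or stops at one. Moreover, if $\bar\alpha$ is feasible, $k\le k'$ and $f(\alpha^{k'})\ge f(\bar\alpha)$, then*

$$
\sum_{j=k}^{k'-1}\|\alpha^{j+1}-\alpha^j\|_1\le\exp(\Gamma_l)\,\|\alpha^k-\bar\alpha\|_1. \tag{7}
$$

*Proof:* We may take $k=0$. Put $\rho_j=\max_{i\le j}\|\alpha^i-\bar\alpha\|_1$, which is positive for $j<k'$. Divide $0,\dots,k'-1$ into consecutive groups. A new group begins as soon as the violation is at most half of its value at the beginning of the current group.

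For a group beginning at $i$, (5) and (6) give

$$
\sum_{j\text{ in the group}}\frac{\|\alpha^{j+1}-\alpha^j\|_1}{\rho_j}\le\frac{8(f(\alpha^i)-f(\bar\alpha))}{v_i\rho_i}\le64\sqrt l\sum_{(a,\gamma)}\mu\Big(\frac{\sqrt l\,v_i/2}{a+2\gamma\rho_i}\Big).
$$

From one group to the next, each argument of $\mu$ is at least halved. Each pair therefore contributes at most $4$ to the sum of $\mu$ over all groups, and

$$
\sum_{j<k'}\|\alpha^{j+1}-\alpha^j\|_1/\rho_j\le\Gamma_l. \tag{8}
$$

Taking $\bar\alpha$ optimal and using $\rho_j\le lC$ proves the length bound. For (7), put $S_j=\rho_0+\sum_{i<j}\|\alpha^{i+1}-\alpha^i\|_1$. Then $S_j\ge\rho_j$, so $S_{j+1}\le S_j(1+\|\alpha^{j+1}-\alpha^j\|_1/\rho_j)$. By (8), $S_{k'}\le\rho_0\exp(\Gamma_l)$.

An infinite run thus has a limit $\alpha^*$. Its optimality follows from [16], but here is a direct argument, similar to the counting of swap steps in [13]. Suppose $v(\alpha^*)>0$. The sets $I_{\rm up},I_{\rm low}$ at $\alpha^*$ are contained in those at nearby points, so $v_k\ge v(\alpha^*)/2$ for large $k$. Since $t_k\to0$, every late step puts some variable at a bound, and that bound must be its value in $\alpha^*$. Such a step replaces two of the numbers $y_t(\alpha_t^k-\alpha_t^*)$ by zero and their sum. Only finitely many vectors can arise by these operations, which contradicts the strict decrease of $f$. ■

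With $\bar\alpha$ a nearest optimum, (7) is the bound on the remaining length announced in Section I. We use it with nonoptimal $\bar\alpha$ to prove the lower bound.

### B. Making SMO follow a given path

Consider $\Psi(\xi)=\frac12\|\sum_{j=1}^\nu\xi_ja_j-a_0\|_2^2+\text{const}$ on $[0,1]^\nu$. The *rate* of a direction is minus the derivative in that direction. *Greedy descent* chooses a feasible signed coordinate direction of largest rate, with ties broken by the smallest index, and minimizes $\Psi$ along it. It stops if no rate is positive.

**Lemma II.3** *Suppose some vector $\omega$ has $\omega^Ta_j>0$ for $j=1,\dots,\nu$. For every $l\ge3\nu$ there are a problem (1), with linear kernel and $C=1$, and a map $\alpha(\cdot)$ from $[0,1]^\nu$ to its feasible set such that*

$$
\|\alpha(\xi)-\alpha(\xi')\|_1=2\|\xi-\xi'\|_1,\qquad f(\alpha(\xi))=\kappa^2\Psi(\xi)+\text{const},\quad\kappa>0 .
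$$

*SMO from zero, with smallest-index ties, has $\alpha^{\nu+k}=\alpha(\xi^k)$, where $\{\xi^k\}$ is greedy descent from zero.*

*Proof:* Put $a'=(a_0-\frac12\sum_{j=1}^\nu a_j)/\nu$, and take the following examples in order:

- positive examples $x_{2j-1}=-\kappa a_j/2$ and $x_{2j}=\kappa a_j/2$, for $j=1,\dots,\nu$;
- one negative example $\kappa(a'-(\nu-1)B\omega)$, then $\nu-1$ negative examples $\kappa(a'+B\omega)$;
- $l-3\nu$ positive examples at the origin.

The vector $\alpha(\xi)$ has entries $1-\xi_j,\xi_j$ on the $j$th pair, $1$ on the negative examples, and $0$ elsewhere. With $W=\sum_ty_t\alpha_tx_t$ we have $F_t=y_t-x_t^TW$. At $\alpha(\xi)$ we have $W=\kappa(\sum_j\xi_ja_j-a_0)$. The two identities follow.

Choose $B$ large, and then $\kappa$ so small that $|x_t^TW|\le1/2$ on the feasible set. Each of the first $\nu$ steps raises one positive and one negative variable from $0$ to $1$. The first step uses the first example of each class. After $k$ steps, $0<k<\nu$, the vector $W/\kappa$ equals $(\nu-k)B\omega$ plus a term bounded independently of $B$. So the next positive example chosen is again some $x_{2j-1}$. Hence $\alpha^\nu=\alpha(0)$.

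At $\alpha(\xi)$, a feasible coordinate direction of rate $\varrho$ places one member of its pair in $I_{\rm up}$ with $F_t=1+\kappa^2\varrho/2$, and the other in $I_{\rm low}$ with $F_t=1-\kappa^2\varrho/2$. This accounts for all of $I_{\rm low}$, and the other members of $I_{\rm up}$ have $F_t\le1$. The two algorithms therefore take the same steps and stop together. ■

A *track* is a sequence $z^0=0,z^1,\dots,z^N$ in $[0,1]^d$ in which consecutive points differ in exactly one coordinate. If $z^m$ and $z^{m+1}$ differ in coordinate $a$, put

$$
\ell_m(z)=|z_a-z_a^{m+1}|-\tfrac78\sum_{j\ne a}|z_j-z_j^{m+1}|. \tag{9}
$$

We call the track *enforceable with size $p$* if, for every $\varepsilon>0$, there are positive numbers $\lambda_0,\dots,\lambda_N$ and a system of at most $p$ linear inequalities in at most $p$ variables, including $z$ and a variable $\lambda\ge0$, such that:

- (T1) $\lambda_0\le\varepsilon$, and $\lambda_{m+1}\le\varepsilon\lambda_m$ for all $m<N$;
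- (T2) for each $m\le N$, some solution has $(z,\lambda)=(z^m,\lambda_m)$;
- (T3) every solution has $\lambda/\lambda_m\ge\ell_m(z)/\ell_m(z^m)-\varepsilon$ for all $m<N$.

**Lemma II.4** *There is an absolute constant $c_1$ with the following property. If a track is enforceable with size $p$ and $l\ge c_1p$, then on some problem (1) with $l$ examples, linear kernel and $C=1$, the run from zero with smallest-index ties has length at least $\sum_m\|z^{m+1}-z^m\|_1$.*

*Proof:* Fix the track and $l$. We build a problem for each $\varepsilon$, and $o(1)$ refers to $\varepsilon\to0$.

**Step 1: the objective.** By splitting free variables and adding slacks, write the system as $R(z,Y)=0$, $Y\ge0$, with $R$ affine and $Y_1=\lambda$. Using one more slack, include an equation $e^Tz+e^TY=\text{const}$, with the constant large enough to retain (T2). Put

$$
\Psi=\lambda+\tfrac12\lambda^2+\tfrac M2\|R(z,Y)\|_2^2+\tfrac{M'}2\|z-Y'\|_2^2,\qquad\Phi(z)=\min_{Y,Y'\ge0}\Psi .
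$$

On $z\in[0,1]^d$, $Y,Y'\ge0$, the function $\Psi$ is nonnegative and has compact sublevel sets. Since $Y'=z$ is optimal, $\Phi$ does not depend on $M'$. Up to a constant, $\Phi$ is half the squared distance from an affine function of $z$ to a polyhedral cone. So it is convex and continuously differentiable, and $\nabla\Phi=\nabla_z\Psi$ at any minimizing $(Y,Y')$.

For each $m$ fix a solution from (T2), set $Y'=z^m$, and call this point *witness $m$*. Its value is $\Psi_m=\lambda_m+\lambda_m^2/2\le(1+\varepsilon)\lambda_m$. Fix $M$ so large that

$$
\Phi(z)/\lambda_m\ge\ell_m(z)/\ell_m(z^m)-2\varepsilon\qquad(z\in[0,1]^d,\ m<N). \tag{10}
$$

This is possible, because otherwise a subsequence of minimizers would converge, as $M\to\infty$, to a solution violating (T3).

Apply greedy descent from zero in the variables $\xi=(z,Y/S,Y'/S)\in[0,1]^\nu$, where $\nu=O(p)$ and $S$ is large. Lemma II.3 applies. For $\omega$, take the unit vector of the row of the added equation, minus a small multiple of the sum of the unit vectors of the rows $z-Y'$. Thus Theorem II.2 transfers to this descent.

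**Step 2: the steps in $z$.** Let $\sigma(z)$ be the largest rate of $\Phi$ among feasible coordinate directions. We claim that $M'$ and $S$ can be chosen so that every step changing $z$ to $z'\ne z$ satisfies

$$
\|z'-z\|_1\le\varepsilon,\qquad\Phi(z)-\Phi(z')\ge(\sigma(z)-\varepsilon\lambda_N)\|z'-z\|_1. \tag{11}
$$

A step of length $t$ in $z$ lowers $\Psi$ by at least $M't^2/2$, and $\Psi(0)$ does not depend on $M'$. A large $M'$ therefore makes all these steps as short as we wish.

Now fix $M'$. For large $S$, the block $(Y,Y')/S$ has $1$-norm at most $\varepsilon$ on $\{\Psi\le\Psi(0)\}$ and at all witnesses. In particular its upper bounds are inactive. The gradient $\nabla_z\Psi$ is bounded on this sublevel set. So a coordinate of $z$ is chosen only when all feasible rates in the unscaled variables $Y,Y'$ are at most $O(1/S)$. By compactness, as $S\to\infty$ such points approach the set where $(Y,Y')$ is optimal for $z$. At these points, therefore, $\nabla_z\Psi-\nabla\Phi\to0$ uniformly. Together with the uniform continuity of $\nabla\Phi$, this gives (11).

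**Step 3: following the track.** By Theorem II.2, $\Psi$ tends to its minimum, which is at most $\Psi_N$. For $m<N$ there is thus a first iteration $k_m$ with $\Psi\le\Psi_m$. We show by induction that $z=z^m+o(1)$ at iteration $k_m$.

The initial point is within $\varepsilon$ of witness $0$. Apply (7) up to iteration $k_0-1$, and (11) to the last step. This proves the case $m=0$, which is immediate if $k_0=0$.

Assume the assertion for $m$. Put $r=\ell_m(z^m)\le1$ and $\varphi=r\Phi/\lambda_m$. Then $\varphi(z^{m+1})\le2\varepsilon$. Let $\tau$ be the distance from $z$ to $z^m$ at iteration $k_m$, plus the length travelled by $z$ since then. Define

$$
V=\varphi(z)+\tau-r+2\varepsilon .
$$

At iteration $k_m$ we have $V\le o(1)$. Write (9) as $\ell_m=d_1-\frac78d_2$. Then $\tau\ge\|z-z^m\|_1\ge r-d_1+d_2$, while (10) gives $\varphi\ge d_1-\frac78d_2-2\varepsilon$. Hence

$$
V\ge d_2/8,\qquad\|z-z^{m+1}\|_1=d_1+d_2\le\varphi+2\varepsilon+15V. \tag{12}
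$$

Fix $\delta\in(0,1)$. For small $\varepsilon$ there is a first iteration $k'\ge k_m$ with $\varphi<\delta$. Before $k'$, convexity and (12) show that the largest rate of $\varphi$ is at least

$$
\frac{\varphi-2\varepsilon}{\varphi+2\varepsilon+15V}\ge1-\frac{4\varepsilon+15V}\delta .
$$

By (11), a step of length $t$ in $z$ multiplies $V+\varepsilon$ by at most $1+15t/\delta$. Other steps leave $V$ unchanged. So $V=o(1)$ as long as $\tau\le2$. But $\tau\le r+V$ and each step adds at most $\varepsilon$ to $\tau$, so $\tau<2$ through iteration $k'$. By (12), at iteration $k'$ the point $z$ is within $\delta+o(1)$ of $z^{m+1}$.

If $m+1<N$, then $k'\le k_{m+1}$, because $\Phi\le\Psi$. Apply (7) from iteration $k'$ with witness $m+1$, treating the last step as before. At iteration $k_{m+1}$ this gives

$$
\|z-z^{m+1}\|_1\le(1+\exp(\Gamma_l))\delta+o(1).
$$

Since $\delta$ is arbitrary and $\Gamma_l$ does not depend on $\varepsilon$, the induction is complete.

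Thus, for small $\varepsilon$, $z$ passes arbitrarily close to $z^0,\dots,z^N$ in order, and travels at least half the length of the track. The map in Lemma II.3 doubles lengths. ■

### C. A long track of linear size

We construct a track with $n$ levels. As in the Klee–Minty construction [12], each level repeats the motion of the level below. To keep the size linear in $n$, the state of all levels is stored in a vector of fixed dimension. We describe this encoding first. Constants in $O(\cdot)$ are absolute.

Let $D$ be a large even constant, and put $\Omega=D^3$ and $P=D^5$. Choose distinct $c_0=0,c_1,\dots,c_b\in\{0,1\}^D$, with $b$ odd and $b\ge2P+1$, such that two of them are adjacent in the cube exactly when they are consecutive. Such a path is known as a snake-in-the-box. It exists by a standard doubling: traverse a snake with two new coordinates $00$, pass through $10$ to $11$, and traverse the snake backwards. This gives length at least $2^{D/2}$, which we truncate. Let $j(s)$ be the coordinate in which $c_s$ and $c_{s+1}$ differ.

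A *code* is a vector $X=(h,u,w)\in\mathbb R\times\mathbb R^D\times\mathbb R^2$. Write $X\succeq0$ if $h\ge\|u\|_1+\|w\|_1$. This defines a polyhedral cone order. Put

$$
\mathcal B=\{X:\ |h-3D|\le1,\ \|u\|_\infty\le2,\ w\in[-5/\Omega,0]^2\},\qquad X^s=(3D,c_s,0).
$$

All points of $\mathcal B$ are $\succeq0$. Let $d_{s,j}=u_j$ if $(c_s)_j=0$, and $d_{s,j}=1-u_j$ otherwise. For $0\le s<b$ define the affine functions

$$
N_s=h-3D-\tfrac34\sum_jd_{s,j},\qquad G_s=N_s+1-\tfrac14d_{s,j(s)} .
$$

For $0<s<b$, substitution gives $G_{s-1}=N_s+\frac74d_{s,j(s-1)}$. Hence the affine map

$$
A_sX=\Big(3D+24\Omega N_s;\ \ (\Omega d_{s,j})_{j\ne j(s-1),j(s)},\ \Omega w_1+3,\ \Omega w_2+3;\ \ \Omega G_{s-1},\ \Omega(G_s-1)\Big)
$$

is invertible. The semicolons separate the three blocks of a code. Put $E_s=A_s^{-1}$ for $0<s<b$, and let $E_0,E_b$ be the constant maps with values $X^0,X^b$. A bar denotes the linear part of an affine map. Finally, put

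$$
L_s(u)=|u_{j(s)}-(c_{s+1})_{j(s)}|-\tfrac78\sum_{j\ne j(s)}|u_j-(c_{s+1})_j| ,
$$

which is affine on $[0,1]^D$.

**Lemma II.5** *For large $D$, the following hold for all $X=(h,u,w)\in\mathcal B$ and $0\le t\le b$.*

*(a) $E_tX\in\mathcal B$ and $\|E_tX-X^t\|_1=O(D/\Omega)$.*

*(b) For $0<s<b$, the map $\bar A_s$ preserves the order and has $1$-norm at most $26\Omega$. Also $A_s(0)\preceq0$, and $A_sE_tX\preceq0$ if $t\ne s$.*

*(c) For $0\le s<b$, the function $\bar G_s$ is nondecreasing in the order, its coefficients lie in $[-1,1]$, and $G_s(0)<0$.*

*(d) For $0\le s<b$, we have $G_s(E_tX)\le0$ if $t>s$, and $G_s(E_sX)=1$ if $w=0$. In all cases $G_s(E_tX)\ge L_s(c_t)+(w_1+w_2)/\Omega$.*

*Proof:* (a) Only $0<t<b$ needs proof. At $E_tX$ we have $|N_t|\le1/(24\Omega)$ and $|G_{t-1}|,|G_t-1|\le5/\Omega^2$. It follows that all $|d_{t,j}|\le2/\Omega$, and that the first entry is within $2D/\Omega$ of $3D$. The last two entries lie in $[-5/\Omega,-1/\Omega]$.

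(c) The coefficient of $h$ is $1$, those of $u$ are $\pm\frac34$ or $\pm1$, and those of $w$ are zero. Also $G_s(0)\le1-3D$.

(b) The norm bound follows from the column sums. If $Z\succeq0$ has first entry $h'$, then $\bar A_sZ$ has first entry at least $6\Omega h'$, and its other entries have $1$-norm at most $5\Omega h'$. The first entry of $A_s(0)$ is at most $3D-72D\Omega$, and the others have norm at most $10D\Omega$. For $t\ne s$ put $\Delta=\|c_t-c_s\|_1\ge1$. The first entry of $A_sX^t$ is $3D-18\Omega\Delta$, and the others have norm at most $3\Omega\Delta+6$. By (a), $A_sE_tX$ differs from this vector by $O(D)$.

(d) For $0<t<b$ we have $G_{t-1}(E_tX)=w_1/\Omega$ and $G_t(E_tX)=1+w_2/\Omega$. Also $G_0(X^0)=1$ and $G_{b-1}(X^b)=0$. This settles $t\in\{s,s+1\}$. For other $t$, let $\Delta\ge1$ count the coordinates other than $j(s)$ in which $c_t$ and $c_s$ differ. Then $G_s(X^t)=L_s(c_t)+\Delta/8$. If $t\ge s+2$, then $c_t$ is not adjacent to $c_s$, so $G_s(X^t)\le-1/2$. Both margins exceed the error in (a). ■

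From now on $D$ is fixed, large enough for Lemma II.5 and for the last estimate of the next proof.

**Lemma II.6** *For every $n\ge2$ there is a track of length at least $2^n$ that is enforceable with size $O(n)$.*

*Proof:* In this proof $k$ denotes a level.

**Step 1: the track.** Split $z\in\mathbb R^{nD}$ into blocks $z_{[1]},\dots,z_{[n]}\in\mathbb R^D$, and put $r_k=P^{k-n}$. Let $J$ replace $u_j$ by $1-u_j$ in the coordinates where $c_0$ and $c_b$ differ. It is an involutive isometry of the cube that exchanges $c_0$ and $c_b$. Put $\pi(s)=0$ for odd $s$ and $\pi(s)=1$ for even $s$.

A *word of level $i$* is a string $(s_n,\dots,s_i)$ with $0<s_k<b$ for $k>i$ and $0\le s_i<b$. Complete it to $n$ digits by setting $s_{i-1},s_{i-2},\dots$ equal to $b,0,b,0,\dots$. Its point is given by

$$
o_n=0,\qquad o_{k-1}=\pi(s_k),\qquad z_{[k]}=r_kJ^{o_k}c_{s_k}.
$$

List the words starting from $(0)$, whose point is $0$. If $s_i<b-1$, the next word is $(s_n,\dots,s_i+1,0)$, with the final zero omitted when $i=1$. If $s_i=b-1$, the next word is $(s_n,\dots,s_{i+1})$, and the list ends when $i=n$. This is a post-order traversal of all words. Let $z^0,\dots,z^N$ be their points.

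In both cases the completed digits $s_i,b,0,\dots$ become $s_i+1,0,b,\dots$. Block $i-1$ is unchanged, since $J^{\pi(s)}c_b=J^{\pi(s+1)}c_0$, and all lower blocks stay zero. So exactly one coordinate changes, by $r_i$. The words of level $1$ alone contribute length $b(b-1)^{n-1}P^{1-n}\ge2^n$.

**Step 2: the system.** Let $\mathcal P$ be the convex hull of the points

$$
(o,\ J^oc_s,\ \pi(s),\ X,\ E_sX),\qquad o\in\{0,1\},\quad0\le s\le b,\quad X\in\mathcal B. \tag{13}
$$

This polytope does not depend on $n$. With scalars $\omega_k$ and codes $X_k$, impose $\omega_n=0$, $X_0=X^0$, and

$$
(\omega_k,\ z_{[k]}/r_k,\ \omega_{k-1},\ X_{k-1},\ X_k)\in\mathcal P\qquad(1\le k\le n). \tag{14}
$$

These constraints encode the digits in $X_n$. The remaining ones decode them, rescaling after each digit. The two-variable recursion in (16), with its widely separated scales, is modelled on the linear programs of Allamigeon et al. [2]. The use of a convex hull to express alternatives, as in (14), is standard in disjunctive programming [3].

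Let $T$ be large and put $T_k=T^{(2b)^k}$. Introduce codes $U_k$ and scalars $p_k,q_k\ge0$, with $(U_n,p_n,q_n)=(X_n,1,\lambda)$. For $2\le k\le n$ and $0<s<b$, writing $g=T_{k-1}^{-s}$, impose

$$
U_{k-1}\succeq g\,(\bar A_sU_k+p_kA_s(0)), \tag{15}
$$

$$
p_{k-1}\le gp_k+q_k/g,\qquad q_{k-1}\le gp_k/T_{k-1}+q_k/g. \tag{16}
$$

For $1\le k\le n$ and $0\le s<b$, impose

$$
\bar G_sU_k+p_kG_s(0)\le T_{k-1}^{2s+1}q_k. \tag{17}
$$

There are $O(n)$ variables and linear inequalities, whatever the value of $T$.

Fix $m$, and let $(s_n,\dots,s_i)$ be its word. Define

$$
H_n=1,\qquad H_{k-1}=T_{k-1}^{-s_k}H_k\quad(k\ge i),\qquad\lambda_m=H_{i-1}^2/T_{i-1}.
$$

The successor rules give $\lambda_{m+1}\le\lambda_m/T$, and $\lambda_0\le1/T$. So (T1) holds for large $T$. Induction on $k$, using $s_k\le b-1$, gives

$$
T/T_k\le\lambda_m/H_k^2\le1/T\qquad(k\ge i). \tag{18}
$$

**Step 3: condition (T2).** Take $z=z^m$, $\omega_k=o_k$ and $X_k=E_{s_k}X_{k-1}$, using the completed digits. Then (14) holds. Let $i'=i-1$ if $i>1$ and $s_i>0$, and let $i'=i$ otherwise. Thus $i'=1$ or $s_{i'}\in\{0,b\}$. Set

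$$
(U_k,p_k,q_k)=(H_kX_k,\ H_k,\ \lambda_m/H_k)\quad(k\ge i'),
$$

and set these variables to zero for $k<i'$.

By Lemma II.5(b), the right side of (15) is $\preceq0$, except when $k>i'$ and $s=s_k$. In that case it equals $U_{k-1}$. Since every $U_k\succeq0$, (15) holds.

The inequalities (16) are trivial for $k\le i'$. For $k>i'$ we have $1/T_{k-1}\le\lambda_m/H_{k-1}^2\le1$, that is, $q_{k-1}\le p_{k-1}\le T_{k-1}q_{k-1}$. There are three cases:

- if $s=s_k$, then $gp_k=p_{k-1}$ and $q_k/g=q_{k-1}$;
- if $s<s_k$, then $gp_k\ge T_{k-1}p_{k-1}$;
- if $s>s_k$, then $q_k/g\ge T_{k-1}q_{k-1}$.

Each case gives both inequalities.

Constraint (17) is trivial for $k<i'$. For $k\ge i'$ it reads $G_s(X_k)\le T_{k-1}^{2s+1}\lambda_m/H_k^2$. If $s<s_k$, the left side is nonpositive by Lemma II.5(d). This covers every $s$ when $k=i-1$. If $(k,s)=(i,s_i)$, both sides equal $1$, because $X_{i-1}$ has $w=0$. In the remaining cases the right side is at least $T$, by (18) and the definition of $\lambda_m$, while the left side is $O(D)$.

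**Step 4: condition (T3).** Take any solution and write $s=s_i$. By (14), $\ell_m(z)\le r_i=\ell_m(z^m)$, so we may assume $\lambda\le\lambda_m$. Put $\tilde X_n=X_n$ and $\tilde X_{k-1}=A_{s_k}\tilde X_k$ for $k>i$. It suffices to prove

$$
\ell_m(z)/r_i\ \le\ G_s(\tilde X_i)\ \le\ \lambda/\lambda_m+O_n(1/T), \tag{19}
$$

where the constant in $O_n$ depends only on $n$.

For the right inequality, let a hat denote division by $H_k$ at level $k$. We claim that, for $k\ge i$ and $T\ge2n$,

$$
\hat p_k\le1+2(n-k)/T,\qquad\hat q_k\le\lambda/H_k^2+3/T_k. \tag{20}
$$

This is true for $k=n$. If it holds at $k>i$, take $g=T_{k-1}^{-s_k}$. Then

$$
\hat q_k/g^2\le\lambda/H_{k-1}^2+3/T_{k-1}^2\le2/T .
$$

By (16), $\hat p_{k-1}\le\hat p_k+\hat q_k/g^2$ and $\hat q_{k-1}\le\hat p_k/T_{k-1}+\hat q_k/g^2$. This proves (20) at $k-1$.

Now (15), (20) and $A_{s_k}(0)\preceq0$ give $\hat U_{k-1}\succeq\bar A_{s_k}\hat U_k+(1+2n/T)A_{s_k}(0)$. As the linear parts preserve the order, $\hat U_i\succeq\tilde X_i+Z$ for a vector $Z$ of norm $O_n(1/T)$. Divide (17) at $(i,s)$ by $H_i$. By (20), its right side is then at most $\lambda/\lambda_m+3/T$. Lemma II.5(c) and the bound on $\hat p_i$ give the right inequality of (19).

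For the left inequality, put $\Delta_k=\|z_{[k]}-z^m_{[k]}\|_1/r_k$ and $\Delta_0=0$. By (9),

$$
\ell_m(z)/r_i=L_s(J^{o_i}z_{[i]}/r_i)-\tfrac78\sum_{k\ne i}P^{k-i}\Delta_k. \tag{21}
$$

Write each vector in (14) as a convex combination of points (13). Let $\theta_k$ be the total weight of the points whose pair of labels differs from $(o_k,s_k)$, and put $\theta_{n+1}=0$. The weight with $o\ne o_k$ is $|\omega_k-o_k|\le\theta_{k+1}$. The weight with $o=o_k$ and a wrong digit is at most $\Delta_k$, since the distance to a vertex is affine on the cube. Therefore $\theta_k\le\sum_{j\ge k}\Delta_j$.

The affine function $(X,X')\mapsto X'-E_{s_k}X$ vanishes at the points (13) with digit $s_k$, and has norm $O(D)$ at the others. Thus $\|X_k-E_{s_k}X_{k-1}\|_1\le O(D)\theta_k$. For $k>i$ this gives

$$
\|\tilde X_{k-1}-X_{k-1}\|_1\le26\Omega\big(\|\tilde X_k-X_k\|_1+O(D)\theta_k\big),
$$

and hence

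$$
\|\tilde X_i-X_i\|_1\le O(D)\sum_{k>i}(26\Omega)^{k-i}\Delta_k. \tag{22}
$$

Next, the code $X_{i-1}$ has $w_1+w_2\ge-10\Delta_{i-1}/\Omega$. This is clear for $i=1$. For $i>1$, the point $z^m_{[i-1]}/r_{i-1}$ is $c_0$ or $c_b$. So the digits strictly between $0$ and $b$ have total weight at most $\Delta_{i-1}$ at that level, while the digits $0$ and $b$ contribute $w=0$.

Finally, average the last inequality of Lemma II.5(d) over the combination at level $i$. The weight with $o\ne o_i$ is at most $\theta_{i+1}$, and $L_s$ varies by at most $D$ on the cube. Hence

$$
G_s(X_i)\ge L_s(J^{o_i}z_{[i]}/r_i)-D\theta_{i+1}-10\Omega^{-2}\Delta_{i-1}.
$$

Together with (22) and Lemma II.5(c), this yields

$$
G_s(\tilde X_i)\ge L_s(J^{o_i}z_{[i]}/r_i)-10D^{-6}\Delta_{i-1}-O(D)\sum_{k>i}(26D^3)^{k-i}\Delta_k .
$$

Since $P=D^5$, the right side is at least (21) once $D$ exceeds an absolute constant. This proves (19), and (T3) follows for large $T$. ■

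**Theorem II.7** *There is an absolute constant $c>0$ such that, for all sufficiently large $l$ and every $C>0$, some problem (1) with $l$ examples and a linear kernel has the following property. The run from $\alpha=0$, with ties broken by the smallest index, has length at least $2^{cl}C$.*

*Proof:* For $C=1$, combine Lemmas II.4 and II.6 with $n$ proportional to $l$. For general $C$, divide the examples by $\sqrt C$. This multiplies every iterate by $C$. ■

Theorems II.2 and II.7 together give (3).

## III. Conclusion

For positive semidefinite kernels, SMO with the maximal violating pair converges along a path whose worst-case length is $2^{\Theta(l)}C$. The proof of Theorem II.2 also covers pairs whose violation is at least a fixed fraction $\theta$ of the maximum, as in [5]. Then (5) acquires the factor $\theta$, and $\Gamma_l$ becomes $\Gamma_l/\theta$.

The examples behind Theorem II.7 are extremely ill-conditioned and the constant $c$ is very small, so they do not describe typical runs with a practical stopping tolerance. We have not determined the best base of the exponential, or whether the doubly exponential factor in (7) can be reduced. Our proof uses convexity, and it leaves open whether a kernel-independent length bound holds for indefinite kernels.
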